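# Under Randomized ETH, Brute Force Is Nearly Optimal for Overcomplete Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

An $r$-term decomposition of an $n\times n\times n$ tensor has $3nr$ unknowns. Over $\mathbb R$ or $\mathbb C$, its existence can be decided by solving for them in time $2^{O(nr)}$, up to a factor polynomial in the input length. Much faster algorithms exist under Kruskal's condition. For general tensors, the classical hardness reductions produce instances of rank $O(n)$ and exclude only time $2^{o(n)}$, although the rank can be of order $n^2$.

We show that brute force is nearly optimal throughout this range of ranks. Assuming the randomized Exponential Time Hypothesis, for every $\alpha\in[1,2]$ and $\varepsilon>0$, no algorithm decides whether a rational $n\times n\times n$ tensor has rank at most a given $r\le n^\alpha$ in time $2^{n^{1+\alpha-\varepsilon}}$ times a polynomial in the input length. This holds over $\mathbb Q$, $\mathbb R$ and $\mathbb C$, and in particular it rules out time $2^{n^{3-\varepsilon}}$ for tensor rank. The proof rests on two unconditional results. The first is a nearly linear-size encoding of 3-SAT by matrix equations that stays sound under errors of low rank. The second says that generic projections of two modes almost preserve the rank of a tensor with low-rank slices and a short third mode, even when the new dimensions are far below that rank.

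## 1 Introduction

An *$r$-decomposition* of a tensor $T\in\mathbb F^{n_1\times n_2\times n_3}$ is an expression

$$T=\sum_{j=1}^r u_j\otimes v_j\otimes w_j,$$

and $\operatorname{rank}_{\mathbb F}T$ is the least $r$ for which one exists over $\mathbb F$. An $n\times n\times n$ tensor has rank at most $n^2$, and a generic one has rank $\Theta(n^2)$. Decompositions with $r>n$ are called *overcomplete*.

The displayed equation is a cubic system in the entries of $u_j,v_j,w_j$. For a rational $n\times n\times n$ tensor of bit length $L$, it can be decided over $\mathbb R$ in time $2^{O(nr)}\operatorname{poly}(L)$ [Ren92]. Separating real and imaginary parts gives the same bound over $\mathbb C$. We call this method *brute force*.

Structure helps enormously. Under Kruskal's uniqueness condition [Kru77], Bhargava, Schulman and Sivan [BSS26] replace the cost $\exp(nr)$ by $n^{O(k)}$, where $k$ is at most the least Kruskal rank. Sivan [Siv26] has since obtained polynomial time.

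The authors of [BSS26] also suggest that brute force essentially cannot be beaten on general tensors. Their evidence is the linear-size reduction from polynomial systems to tensor rank [SŠ18]. However, a linear-size reduction places only $O(n)$ constraints in a tensor of side $n$, and the tensors it produces have rank $O(n)$. It supports a lower bound of $2^{\Omega(n)}$, against an upper bound of $2^{O(n^3)}$.

Closing this gap requires two things at once. The hard instances must have rank close to $n^2$, which is far beyond any lower bound known for explicit tensors. Each rank-one term must also carry almost $n$ bits of the solution to a hard problem.

### 1.1 Our contribution

We give a randomized reduction with both properties.

**Theorem 1.1 (Main theorem).** *Fix $\alpha\in[1,2]$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that maps a 3-CNF formula with $N$ clauses to a tensor $T\in\mathbb Q^{n\times n\times n}$ and an integer $r\le n^\alpha$, where $n^{1+\alpha}=O(N^{1+\varepsilon})$, such that:*

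1. ***Completeness:*** *If the formula is satisfiable, then $\operatorname{rank}_{\mathbb Q}T\le r$.*
2. ***Soundness:*** *Otherwise, with probability at least $1-2^{-N}$, we have $\operatorname{rank}_{\mathbb C}T>(1+n^{-\varepsilon})r$.*

For $\alpha=2$, the tensor has barely more entries than the formula has clauses.

The *randomized Exponential Time Hypothesis* (ETH) asserts that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $v$ variables in time $O(2^{cv})$.

**Corollary 1.2.** *Assume randomized ETH. Let $\mathbb F\in\{\mathbb Q,\mathbb R,\mathbb C\}$, $\alpha\in[1,2]$ and $\varepsilon>0$. No bounded-error algorithm, given $T\in\mathbb Q^{n\times n\times n}$ of bit length $L$ and $r\le n^\alpha$, decides whether $\operatorname{rank}_{\mathbb F}T\le r$ in time $2^{n^{1+\alpha-\varepsilon}}\operatorname{poly}(L)$.*

Over $\mathbb R$ and $\mathbb C$ this matches brute force up to the $\varepsilon$.

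Our control of superlinear ranks comes from a dimension reduction theorem.

**Theorem 1.3 (Compression).** *Let $T\in\mathbb C^{n_1\times n_2\times p}$ and let $\rho,\beta\ge1$ be integers. Suppose that the mode-1 and mode-2 slices of $T$ have rank at most $\rho$, and that its mode-3 slices have rank at most $\beta$. Put $t=\lceil(\beta+1)\ln(3p\beta)\rceil$ and let $n\ge2t$. For generic $A\in\mathbb C^{n\times n_1}$ and $B\in\mathbb C^{n\times n_2}$, the tensor $T'=T\times_1A\times_2B$ satisfies*

$$\operatorname{rank}T'\le\operatorname{rank}T\le\Big(1+\frac{6\rho(2t+p)}{n}\Big)\operatorname{rank}T'.$$

Here *generic* means that the entries of $A$ and $B$ are algebraically independent over the field generated by the entries of $T$. The rank of $T$ can be as large as $p\beta$. When $\rho$ is small and $p\approx\beta$, the theorem can therefore reduce the side to about the square root of the rank. It assumes nothing about uniqueness.

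The entries of our hard tensors have polynomially many bits. We make no claim about bounded entries, finite fields or border rank.

### 1.2 Related Work

Håstad [Hås90] proved that tensor rank is NP-hard. Schaefer and Štefankovič [SŠ18] and Shitov [Shi16] showed that it is as hard as solving polynomial equations over the ground field. Hardness of approximation within a small constant factor appears in [BIJL18, Swe18, SWZ19]. The last of these gives conditional time lower bounds whose exponent is at most linear in the rank. On the algorithmic side, Bhargava and Shringi [BS25] decompose tensors of any order with a factor $2^{r^{O(1)}}$ in the running time.

Random projections are a familiar tool for tensors. They preserve rank as long as no dimension drops below the corresponding flattening rank, and they preserve Kruskal ranks up to the new dimension [SK12, BSS26]. Briët and Castro-Silva [BC24] study random coordinate restrictions for other notions of rank. Theorem 1.3 must handle arbitrary decompositions of the projected tensor, far outside Kruskal's range.

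Our matrix equations follow the pattern of short algebraic PCPs [BFLS91, PS94], with rank in place of Hamming weight. The underlying code is a multivariate relative of the rank-metric codes of Gabidulin and Roth [Gab85, Rot91]; see also [ACLN21]. The analysis of its test adapts the error-locator method used in [PS94]. We extract entrywise products with Behrend's spheres [Beh46], much as progression-free sets are used in fast matrix multiplication [CW90]. Our tensor gadget uses the substitution method [HK71, Hås90, Shi16]. As in [BSS26], it also uses Sylvester's inequality to count the terms that survive a contraction.

## 2 Proof Overview

Think of two parameters $m\le b$ with $N\approx mb^2$, where $\approx$ hides small powers of $N$. The final tensor will have side $n\approx b$ and rank $r\approx mb$.

> **Reduction 1 (outline)**
>
> **Input:** A 3-CNF formula with $N$ clauses.
>
> 1. Encode it by a few equations in matrices of order $mb$. The intended solution is block diagonal, with $m$ blocks of order $b$.
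> 2. Convert the equations to a tensor of format roughly $mb\times mb\times m$ whose slices have low rank.
> 3. Project the first two modes at random to dimension $n\approx b$.

Step 3 may lower the rank slightly, so the first two steps must create a gap.

**Step 1. Encode the formula.** A block diagonal matrix has $mb^2$ entries, which is enough to hold an assignment. Storing the assignment entry by entry would fail, since a violated clause could be hidden by an error of rank one. We store it instead in the coefficients of a low-degree polynomial in clock and shift matrices. Distinct polynomials of this kind differ by a matrix of high rank. A low-degree test then turns approximate solutions into exact ones.

**Step 2. Build a tensor.** Each equation becomes a rank bound on a matrix subject to linear constraints. We give each of the $m$ blocks its own coordinates in the third mode, which keeps the slices of low rank. A decomposition with $\delta$ extra terms yields a solution whose errors have rank $O(\delta)$.

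**Step 3. Compress.** Take any minimal decomposition of the projected tensor. After a restriction of the third mode, a few coordinates of each factor suffice to define a lift of that factor to the original space. These coordinates account for few of the parameters of the projection, so the projection is still almost generic relative to the lift. Yet it annihilates the error of the lift. This forces the error to vanish on subspaces of small codimension, and low-rank slices make the rest cheap to repair.

### 2.1 Outline of the paper

Section 3 fixes notation and states four standard tools. Section 4 carries out the three steps, and Section 5 combines them. The Appendix contains short proofs of routine facts.

## 3 Preliminaries

Ranks are over $\mathbb C$ unless marked otherwise. A *mode-$i$ slice* is a matrix obtained by fixing the $i$-th index. The tensor $T\times_iA$ is obtained by applying $A$ to the $i$-th mode. We also view tensors as trilinear forms, which can be restricted to subspaces.

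Matrices of order $mb$ are divided into $b\times b$ blocks. A *block permutation* is an $m\times m$ permutation matrix tensored with $I_b$.

**Definition 3.1 (Matrix system).** *An $(m,b)$-system of size $K$ has at most $K$ matrix variables of order $mb$ and at most $K$ equations. Each equation has one of the forms*

$$X_k=X_iX_j,\qquad X_k=X_i+X_j,\qquad X_k=\Pi X_i\Pi^{-1},\qquad X_k=C,$$

*where $\Pi$ is a block permutation and $C$ is a block diagonal constant. The* error *of an assignment, which need not be block diagonal, is the largest rank of the difference between the two sides of an equation.*

We assume that every variable occurs and that the indices within an equation are distinct. Making copies with $\Pi=I$ arranges this, and changes size and error by constant factors. We will use repeatedly that

$$\operatorname{rank}(XY-X'Y')\le\operatorname{rank}(X-X')+\operatorname{rank}(Y-Y').$$

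**Lemma 3.2 (Restriction).** *Suppose the mode-$i$ slices of $T$ have rank at most $\rho_i$. Restricting the three arguments of $T$ to subspaces of codimensions $d_1,d_2,d_3$ lowers its rank by at most $\sum_i\rho_id_i$.*

**Lemma 3.3 (Flanders [Fla62]).** *Let $S_0$ have maximum rank in a complex linear space of linear maps. Then $S(\ker S_0)\subseteq\operatorname{im}S_0$ for every $S$ in the space.*

**Lemma 3.4 (Substitution; see [Shi16, Lemma 9]).** *Over any field, suppose that $a$ slices of a tensor in one mode are linearly independent and have rank one. Then its rank is $a$ plus the least rank obtainable by deleting these slices and adding an arbitrary element of their span to each remaining slice in that mode.*

**Lemma 3.5 (Routing [Ben64, Wak68]).** *Every permutation of $\{0,1\}^s$ is a product of $2s-1$ layers, each of which exchanges some pairs of strings that differ only in one fixed bit. The layers can be found in time $\operatorname{poly}(2^s)$.*

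## 4 The reduction

### 4.1 Step 1: matrix equations that tolerate low-rank errors

**Theorem 4.1.** *Fix integers $h\ge1$ and $h'\ge0$, and put $H=h+h'$ and $d=2h+h'$. From a 3-CNF formula with $N$ clauses one can compute in polynomial time an $(m,b)$-system over $\mathbb Q$ of size $O(q^7)$, where*

$$q=\Theta(N^{1/d}),\qquad m=q^{h'},\qquad q^h\le b\le q^{h+1}.$$

*If the formula is satisfiable, the system has a rational block diagonal solution. Otherwise every complex assignment has error $\Omega(q^{H-3})$.*

Constants in this subsection may depend on $h$ and $h'$. Let $\ell$ be the least power of two with $\ell^d\ge3N$, and set

$$D=2\ell,\qquad q=20HD,\qquad \mu=q^H,\qquad \omega=e^{2\pi\sqrt{-1}/q}.$$

For $i\le H$, let $z_i$ and $z_{H+i}$ act on the $i$-th factor of $(\mathbb C^q)^{\otimes H}$ by $e_x\mapsto\omega^xe_x$ and $e_x\mapsto e_{x+1\bmod q}$, respectively. Then

$$z_iz_{H+i}=\omega z_{H+i}z_i,\qquad\text{and all other pairs commute.}\tag{1}$$

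The last $h'$ tensor factors index the $m$ blocks. Thus $z_1,\dots,z_d$ are block diagonal, and the other generators are block permutations. The monomials $z^a=z_1^{a_1}\cdots z_{2H}^{a_{2H}}$ with $0\le a_i<q$ form a basis of $\mathbb C^{\mu\times\mu}$.

Let $\mathcal A$ be the abstract $\mathbb C$-algebra generated by the $z_i$ subject only to (1). It has the basis $z^a$, $a\in\mathbb N^{2H}$, and

$$z^az^{a'}=\chi(a,a')z^{a+a'},$$

where $\chi(a,a')$ is a power of $\omega$. Comparing leading monomials shows that $\mathcal A$ has no zero divisors and that degrees in each variable add under multiplication. Write $\mathcal A_{\le e}$ for the elements of degree at most $e$ in every variable. For $e<q$, evaluation at the matrices above is injective on $\mathcal A_{\le e}$, and we identify these elements with matrices.

**Lemma 4.2 (Distance).** *If $e<q$, every nonzero $f\in\mathcal A_{\le e}$ has rank at least $(1-2He/q)\mu$.*

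*Proof.* Left multiplication by $f$ maps $\mathcal A_{\le q-1-e}$ injectively into $\mathcal A_{\le q-1}$. Hence

$$\mu\operatorname{rank}f=\dim(f\cdot\mathbb C^{\mu\times\mu})\ge(q-e)^{2H}\ge(1-2He/q)\mu^2.\qquad\square$$

For a matrix $X$, let $\tau_iX$ be obtained by deleting from its expansion all monomials with $a_i>D$.

**Lemma 4.3 (Low-degree test).** *If*

$$\mu\sum_{i=1}^{2H}\operatorname{rank}(X-\tau_iX)<(D+1)^{2H-1},$$

*then some $f\in\mathcal A_{\le D}$ satisfies $\operatorname{rank}(X-f)\le\mu/10$.*

*Proof.* The equation $E(X-\tau_iX)=0$ imposes $\mu\operatorname{rank}(X-\tau_iX)$ linear conditions on $E$. So for each $j$ there is a nonzero $E_j\in\mathcal A_{\le D}$, not involving $z_j$, such that $E_jX=E_j\,\tau_iX$ for all $i$.

The $i$-th of these equalities shows that $F_j:=E_jX$ contains only monomials with $a_i\le2D$. For $i=j$ it gives $a_j\le D$. Thus $F_j\in\mathcal A_{\le2D}$, and $F_j$ has degree at most $D$ in $z_j$.

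In the same way, there is a nonzero $E\in\mathcal A_{\le D}$ with $F:=XE\in\mathcal A_{\le2D}$. As matrices,

$$E_jF=E_jXE=F_jE.$$

Since $3D<q$, the identity $E_jF=F_jE$ also holds in $\mathcal A$.

The polynomial ring $\mathcal Z=\mathbb C[z_1^q,\dots,z_{2H}^q]$ is central in $\mathcal A$, and $\mathcal A$ is free over it on the monomials with all $a_i<q$. Inverting the nonzero elements of $\mathcal Z$ gives a finite-dimensional algebra without zero divisors, which is a division ring. In this ring put $f=FE^{-1}$. Then $E_jf=F_j$ for every $j$.

Apply the same observation to the subalgebra generated by the variables other than $z_j$. It shows that $E_j$ has a nonzero left multiple $c_j\in\mathcal Z$ that does not involve $z_j$. Hence $c_jf\in\mathcal A$. Each coordinate of $f$ over the fraction field of $\mathcal Z$ therefore has a reduced denominator dividing every $c_j$. Such a denominator involves no variable, so $f\in\mathcal A$.

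Now $E_jf=F_j$ bounds the degree of $f$ in $z_j$ by $D$. Finally, $E_1(X-f)=0$ as matrices, and $\operatorname{rank}E_1\ge0.9\mu$ by Lemma 4.2. $\square$

Let $\sigma_i$ be the automorphism $z^a\mapsto\omega^{a_i}z^a$. By (1), it is conjugation by a generator or its inverse, so it costs $O(1)$ equations of Definition 3.1. By Fourier inversion, every map

$$z^a\mapsto\theta(a_i)z^a,\qquad\theta:\{0,\dots,q-1\}\to\mathbb Q,\tag{2}$$

is a $\mathbb Q(\omega)$-linear combination of $\sigma_i^0,\dots,\sigma_i^{q-1}$. It therefore costs $O(q)$ equations.

Let $\mathcal P\subseteq\mathcal A_{\le D}$ consist of the polynomials over $\mathbb Q(\omega)$ that involve only $z_1,\dots,z_d$. They are block diagonal.

**Lemma 4.4 (Arithmetization).** *One can construct in polynomial time a system $\Sigma_0$ of $O(q^6)$ equations of the forms $X=YZ$, $X=Y+Z$, $X=\sigma_iY$ and $X=C$ with $C\in\mathcal P$, such that:*

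1. *if the formula is satisfiable, then $\Sigma_0$ has a solution in $\mathcal P$;*
2. *if $\Sigma_0$ has a solution in $\mathbb C^{\mu\times\mu}$, then the formula is satisfiable.*

*Proof.* Call the elements of $\mathcal D=\{0,\dots,\ell-1\}^d\times\{0\}^{2H-d}$ *cells*. An *array* is a matrix $f=\sum_{a\in\mathcal D}f(a)z^a$. We build four operations. In each, the equations determine all auxiliary values from the inputs, and these values lie in $\mathcal P$ when the inputs do.

*Relabeling.* Let $i\le d$, and let $\theta$ be a partial map from $\{0,\dots,D\}$ to itself. We replace the exponent $a_i$ by $\theta(a_i)$, and delete the monomial when this is undefined. To do so, isolate the monomials with $a_i=x$ using (2), multiply by $z_i^{\theta(x)-x}$, and sum over $x$. We multiply on the left if $i\le H$ and on the right otherwise, so no phase appears. A negative power is expressed by an equation $z_i^jY=X$ or $Yz_i^j=X$. The cost is $O(q^2)$.

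*Restriction to a sphere.* The map $\Lambda:z^a\mapsto\|a\|^2z^a$ is a sum of $2H$ maps of type (2), and it has $O(q^2)$ distinct eigenvalues. The projection $S_c$ onto the monomials with $\|a\|^2=c$ is the product of $(\Lambda-c')/(c-c')$ over the eigenvalues $c'\ne c$. The cost is $O(q^3)$.

*Entrywise product.* Let $J$ send $z^{2a}$ to $z^a$ and delete monomials with an odd exponent. On products of two arrays, this is a composition of $d$ relabelings. For arrays $f,g$ put

$$f\star g=\sum_cS_cJ\big((S_cf)(S_cg)\big).$$

If $a'+a''=2a$ and the three vectors have equal norm, then $a'=a''=a$. Hence $f\star g$ is the array with entries $\chi(a,a)f(a)g(a)$. The entrywise product $f\circ g$ equals $(f\star g)\star\kappa$, where $\kappa$ is the constant array with entries $\chi(a,a)^{-2}$. The cost is $O(q^5)$.

*Permutation of cells.* Write cells in binary. Flipping a fixed bit is a relabeling $f\mapsto f'$. A layer of Lemma 3.5 is $f\mapsto f+\xi\circ(f'-f)$, where $\xi$ is the indicator array of the exchanged cells. Any permutation therefore costs $O(q^5\log q)$.

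We may assume that each clause has three literal occurrences. Assign a separate cell to each occurrence. Let $\pi_0$ cycle through the occurrences of each variable, and let $\pi_1$ cycle through the three cells of each clause. Introduce an unknown $f$, and use maps of type (2) to require that it be an array.

Using constant arrays, compute $g$ with $g(a)=1-f(a)$ at positive occurrences, $g(a)=f(a)$ at negative occurrences, and $g(a)=0$ elsewhere. Impose

$$f\circ f=f,\qquad\pi_0f=f,\qquad g\circ\pi_1g\circ\pi_1^2g=0.$$

These equations say that $f$ is Boolean, is consistent, and satisfies every clause. $\square$

*Proof of Theorem 4.1.* For every variable $X$ of $\Sigma_0$ and every $i$, add equations that compute $\tau_iX$ as in (2) and equate it to $X$. The auxiliary variables introduced here are not themselves tested. After expanding the $\sigma_i$, we obtain an $(m,q^h)$-system $\Sigma_1$ over $\mathbb Q(\omega)$ of size $O(q^7)$. A satisfying assignment gives a block diagonal solution.

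Conversely, suppose that a complex assignment has error $\eta\le c\mu/q^3$, for a small constant $c>0$. The computed value of $\sigma_i^jX$ differs from the true value by rank $O(j\eta)$. Summing over $j<q$ gives $\operatorname{rank}(X-\tau_iX)=O(q^2\eta)$. Since $(D+1)^{2H-1}=\Omega(\mu^2/q)$, Lemma 4.3 applies when $c$ is small enough.

Replace every variable of $\Sigma_0$ by the polynomial that this lemma provides. The two sides of each equation now differ by an element of $\mathcal A_{\le2D}$ of rank at most $0.3\mu+O(\eta)<0.8\mu$. By Lemma 4.2 this element is zero. So the formula is satisfiable by Lemma 4.4.

It remains to make the system rational. Replace every entry of every constant by its matrix in the regular representation of $\mathbb Q(\omega)$ over $\mathbb Q$. The block order becomes $b=q^h[\mathbb Q(\omega):\mathbb Q]$. Let $\Gamma$ be the image of $\omega I$, and add equations expressing $\Gamma X=X\Gamma$ for every variable $X$ of $\Sigma_1$. Completeness is preserved.

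Over $\mathbb C$, one change of basis turns every constant into the direct sum of its Galois conjugates. The original constant is the corner belonging to the $\omega$-eigenspace of $\Gamma$. In an assignment of error $\eta$, we have $\operatorname{rank}(\Gamma X-X\Gamma)=O(\eta)$. Since $\Gamma-\omega I$ is invertible on the other eigenspaces, the two blocks of $X$ linking them to this corner have rank $O(\eta)$. Taking corners therefore gives an assignment for $\Sigma_1$ with error $O(\eta)$. $\square$

### 4.2 Step 2: a tensor with low-rank slices

**Theorem 4.5.** *From an $(m,b)$-system over $\mathbb Q$ of size $K$, one can compute in polynomial time a tensor $T\in\mathbb Q^{n_1\times n_2\times p}$ and an integer $r$, with $p=O(K^2m)$ and $r=O(K^2mb)$, such that:*

1. *The mode-1 and mode-2 slices have rank $O(K^2)$, and the mode-3 slices have rank $O(b)$.*
2. *If the system has a rational block diagonal solution, then $\operatorname{rank}_{\mathbb Q}T\le r$.*
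3. *If $\operatorname{rank}_{\mathbb C}T\le r+\delta$ for an integer $\delta\ge0$, then some complex assignment has error at most $26\delta$.*

*Proof.* Write $\mu=mb$. Let $\mathcal U$ be a direct sum of copies of $\mathbb Q^\mu$, one per variable, with coordinate projections $\mathrm{pr}_i$.

For a variable $i$ of an equation $\nu$, put $p_{\nu,i}=\mathrm{pr}_i$. The one exception is the variable $k$ of a conjugation $X_k=\Pi X_i\Pi^{-1}$, for which $p_{\nu,k}=\Pi^{-1}\mathrm{pr}_k$. For $g\in[m]$, let $\mathcal U_{\nu,g}$ be spanned by the images of the $g$-th block of $\mathbb Q^\mu$ under the maps $p_{\nu,i}^T$. It is a coordinate subspace of dimension at most $3b$.

**Linear constraints.** Attach an unknown matrix $M_\nu\in\mathcal U\otimes\mathcal U$ to each equation, and abbreviate $M[i,j]=p_{\nu,i}M_\nu p_{\nu,j}^T$. Impose the *internal constraints* in the second column.

| Equation | Internal constraints | Left factors | Right factors |
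|---|---|---|---|
| $X_k=X_iX_j$ | $M[j,i]=I$; $M[i,j]=M[k,j]$; $M[k,j]=M[k,k]$ | $X_i,\ I,\ X_i$ | $I,\ X_j,\ X_j$ |
| $X_k=X_i+X_j$ | $M[i,i]=M[k,i]$; $M[j,j]=M[k,j]$; $M[k,k]=M[k,i]+M[k,j]$ | $I,\ I,\ I$ | $X_i,\ X_j,\ X_k$ |
| $X_k=\Pi X_i\Pi^{-1}$ | $M[i,i]=M[k,i]$; $M[k,i]=M[k,k]$ | $I,\ I$ | $X_i,\ X_i$ |
| $X_k=C$ | $M[k,k]=C$ | $I$ | $C$ |

Whenever two equations $\nu,\nu'$ share a variable $i$, also impose the *consistency constraint* $\mathrm{pr}_i(M_\nu-M_{\nu'})\mathrm{pr}_i^T=0$.

There are $O(K^2)$ constraints, and each constraint $c$ has the form

$$P_c\Big(\sum_\nu\alpha_{c\nu}M_\nu\Big)Q_c^T=C_c.\tag{3}$$

Here $P_c,Q_c:\mathcal U\to\mathbb Q^\mu$ are linear, $C_c$ is block diagonal, and at most two of the $\alpha_{c\nu}$ are nonzero. When $\alpha_{c\nu}\ne0$, both $P_c$ and $Q_c$ map $\mathcal U_{\nu,g}$ onto block $\pi_{c\nu}(g)$, for some permutation $\pi_{c\nu}$ of $[m]$.

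Let $\mathcal U_{c,g}$ be the sum of the spaces $\mathcal U_{\nu,g'}$ with $\alpha_{c\nu}\neq0$ and $\pi_{c\nu}(g')=g$. Choose $\widehat C_{c,g}\in\mathcal U_{c,g}\otimes\mathcal U_{c,g}$ so that $P_c\widehat C_{c,g}Q_c^T$ consists of the $g$-th diagonal block of $C_c$.

A block diagonal solution of the system gives a solution of (3). Take $M[i,j]$ to be the left factor for $i$ times the right factor for $j$, where the table lists factors in the order $i,j,k$, and set the rest of $M_\nu$ to zero. Then

$$M_\nu=\sum_gF_{\nu,g}G_{\nu,g}^T,\tag{4}$$

where $F_{\nu,g}$ and $G_{\nu,g}$ have $b$ columns each, all lying in $\mathcal U_{\nu,g}$.

**The tensor.** Let $U=V$ be the direct sum of $\mathcal U$ and new spaces $Y_{\nu,g,s}\cong\mathbb Q^b$, for $s\in\{1,2\}$. Write $y_{\nu,g,s}:\mathbb Q^b\to U$ for the inclusions, and put $y_{\nu,g}=y_{\nu,g,1}+y_{\nu,g,2}$. Extend $P_c$ and $Q_c$ by zero on the new spaces.

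Let $W$ have a basis consisting of vectors $e_{c,g}$ and $f_{\nu,g,s}$, and set

$$w_{\nu,g}=\sum_{c:\,\alpha_{c\nu}\ne0}\alpha_{c\nu}\,e_{c,\pi_{c\nu}(g)}.$$

Every equation has an internal constraint, so the vectors $w_{\nu,g}$ and $f_{\nu,g,s}$ are linearly independent. Define

$$T_0=\sum_{c,g}\widehat C_{c,g}\otimes e_{c,g}+\sum_{\nu,g}y_{\nu,g}y_{\nu,g}^T\otimes w_{\nu,g}.$$

Let $L_U\subseteq U\otimes W$ be the sum of the spaces

$$(\mathcal U_{c,g}\cap\ker P_c)\otimes e_{c,g},\qquad\mathcal U_{\nu,g}\otimes f_{\nu,g,s},\qquad Y_{\nu,g,s}\otimes(w_{\nu,g}-f_{\nu,g,s}).\tag{5}$$

Define $L_V\subseteq V\otimes W$ in the same way, with $Q_c$ in place of $P_c$. Choose bases of $L_U$ and $L_V$ from these summands, so that they consist of rank-one matrices.

Form $T$ from $T_0$ by adjoining the basis of $L_V$ as new mode-1 slices and the basis of $L_U$ as new mode-2 slices. Entries with two new indices are zero. Let $r_0$ be $\mu$ times the number of equations, and put

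$$r=\dim L_U+\dim L_V+r_0.$$

Applying Lemma 3.4 in mode 1 and then in mode 2 gives, over $\mathbb Q$ and over $\mathbb C$,

$$\operatorname{rank}T=r-r_0+\min\{\operatorname{rank}R:\ R\in T_0+L_U\otimes V+U\otimes L_V\},\tag{6}$$

where tensor factors are put in the order $U,V,W$.

**Slices.** A mode-1 or mode-2 slice at an old index involves only $O(K^2)$ coordinates of $W$, and a slice at a new index has rank one. Each coordinate of $W$ occurs in $O(1)$ summands of $T_0$ and of (5), and each summand contributes rank $O(b)$. This proves Item 1. The bounds on $p$ and $r$ follow by counting the summands.

**Completeness.** Using (4), let

$$R=\sum_{\nu,g}(F_{\nu,g}+y_{\nu,g})(G_{\nu,g}+y_{\nu,g})^T\otimes w_{\nu,g}.$$

It has rank at most $r_0$. We check that it belongs to the set in (6).

Suppressing $\nu$ and $g$, a cross term splits as

$$Fy_s^T\otimes w=Fy_s^T\otimes f_s+Fy_s^T\otimes(w-f_s)\in L_U\otimes V+U\otimes L_V.$$

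The terms $y_sG^T\otimes w$ are handled symmetrically. In what remains of $R-T_0$, the coefficient of $e_{c,g}$ lies in $\mathcal U_{c,g}\otimes\mathcal U_{c,g}$. By (3), it is annihilated by $P_c\otimes Q_c$. It therefore lies in

$$(\mathcal U_{c,g}\cap\ker P_c)\otimes V+U\otimes(\mathcal U_{c,g}\cap\ker Q_c).$$

This proves Item 2.

**Soundness.** Suppose that $R=\sum_{j=1}^{r_0+\delta}u_j\otimes v_j\otimes x_j$ belongs to the set in (6) over $\mathbb C$. Fix $s\in\{1,2\}$, and let $Y_s=\bigoplus_{\nu,g}Y_{\nu,g,s}$, which has dimension $r_0$.

Let $\phi$ be a functional on $W$ that vanishes on every $w_{\nu,g}-f_{\nu,g,s}$. Contract $R$ with $\phi$ and take the $Y_s\times Y_s$ submatrix. The spaces (5) contribute nothing, so

$$\widehat U\operatorname{Diag}(\phi(x_j))\widehat V^T=\bigoplus_{\nu,g}\phi(w_{\nu,g})I_b,$$

where $\widehat U$ and $\widehat V$ hold the $Y_s$-coordinates of the $u_j$ and $v_j$. For some $\phi$ the right side is the identity, so both matrices have rank $r_0$. Sylvester's inequality now gives

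$$|\{j:\phi(x_j)\ne0\}|\le b\,|\{(\nu,g):\phi(w_{\nu,g})\ne0\}|+2\delta.\tag{7}$$

Take $\phi$ generic among the functionals vanishing on all $w_{\nu,g}$ and on all $f_{\nu,g,s}$ with this $s$. By (7), at most $2\delta$ of the $x_j$ lie outside the span of those vectors. Using both values of $s$, all but $4\delta$ of the $x_j$ lie in the span of the $w_{\nu,g}$ alone. Call these indices *good*.

For good $j$, write $x_j=\sum a_{j,\nu,g}w_{\nu,g}$ and put $a_{j,\nu}=\sum_ga_{j,\nu,g}$. Let $M_\nu$ be the $\mathcal U\times\mathcal U$ part of

$$\sum_{j\text{ good}}a_{j,\nu}u_jv_j^T.$$

Apply (7) to a functional with $\phi(w_{\nu',g})=1$ for $\nu'=\nu$ and $0$ otherwise. It shows that

$$\operatorname{rank}M_\nu\le\mu+2\delta.\tag{8}$$

Let $\psi_c$ be the functional equal to $1$ on each $e_{c,g}$, $g\in[m]$, and to $0$ on the other basis vectors. Then $P_c\otimes\psi_c$ annihilates $L_U$, and $Q_c\otimes\psi_c$ annihilates $L_V$. Hence $P_c\otimes Q_c\otimes\psi_c$ sends both $R$ and $T_0$ to $C_c$. Since $\psi_c(w_{\nu,g})=\alpha_{c\nu}$, the good terms contribute exactly the left side of (3). So every constraint holds up to a matrix of rank $4\delta$.

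For each variable $i$, choose an equation $\nu$ containing it and set $X_i=\mathrm{pr}_iM_\nu\mathrm{pr}_i^T$. For a product equation, the matrices

$$\begin{pmatrix}M[j,i]&M[j,j]\\M[i,i]&M[i,j]\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}I&X_j\\X_i&X_k\end{pmatrix}$$

differ by rank at most $4\delta(1+1+1+3)=24\delta$. The second has rank $\mu+\operatorname{rank}(X_k-X_iX_j)$. By (8), the error in this equation is at most $26\delta$. Every other equation follows linearly from at most three internal and three consistency constraints, so its error is at most $24\delta$. $\square$

### 4.3 Step 3: compressing the tensor

*Proof of Theorem 1.3.* The first inequality is immediate. Let $r=\operatorname{rank}T'$, so that $r\le p\beta$.

**Restricting the third mode.** Choose a subspace $Z\subseteq\mathbb C^p$ minimizing

$$\operatorname{rank}(T'|_Z)+\beta\operatorname{codim}Z,$$

where $|_Z$ restricts the third argument. Write $r'=\operatorname{rank}(T'|_Z)$. Comparison with $Z=\mathbb C^p$ gives

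$$r'+\beta\operatorname{codim}Z\le r.\tag{9}$$

Fix a decomposition $T'|_Z=\sum_{j=1}^{r'}u_j\otimes v_j\otimes w_j$, with $w_j\in Z^*$. Since it is minimal, the matrices $v_j\otimes w_j$ are linearly independent. Let $\mathcal R$ be their span.

For a subspace $W_0\subseteq Z^*$, the image of $\mathcal R$ modulo $\mathbb C^n\otimes W_0$ is spanned by rank-one matrices. It contains all mode-1 slices of $T'|_{W_0^\perp}$, so its dimension is at least the rank of that tensor. The choice of $Z$ therefore implies

$$\dim\big(\mathcal R\cap(\mathbb C^n\otimes W_0)\big)\le\beta\dim W_0.\tag{10}$$

**A few coordinates separate the terms.** Put $\mathcal R_0=\mathcal R$. Given $\mathcal R_{i-1}$, choose $g_i\in\mathbb C^n$ so that the map $M\mapsto g_i^TM$ from $\mathcal R_{i-1}$ to $Z^*$ has maximum rank. This is a nonempty Zariski open condition, so we may take $g_i$ rational.

Let $\mathcal R_i$ be the kernel of this map and $W_0$ its image. Lemma 3.3 gives $\mathcal R_i\subseteq\mathbb C^n\otimes W_0$. By (10),

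$$\dim\mathcal R_i\le\beta(\dim\mathcal R_{i-1}-\dim\mathcal R_i).$$

Thus $\dim\mathcal R_t\le p\beta\,e^{-t/(\beta+1)}<1$, and $\mathcal R_t=0$.

Let a superscript $0$ denote the first $t$ coordinates or rows. After a rational change of basis in the second mode, the matrices $v_j^0\otimes w_j$ are linearly independent. By symmetry we may assume the same of the matrices $u_j^0\otimes w_j$. Rational changes of basis keep $(A,B)$ generic.

**Lifting the decomposition.** Let $\mathbb K_0$ be the field generated by the entries of $T$, $A^0$ and $B^0$. Obtain $\mathbb K$ by adjoining the entries of a reduced echelon basis of $Z$, the coordinates of the $w_j$ in the dual basis, and the entries of the $u_j^0$ and $v_j^0$. By (9), the transcendence degree of $\mathbb K$ over $\mathbb K_0$ is at most

$$p\operatorname{codim}Z+r'(p+2t)\le e:=r(2t+p).$$

Let $A^1$ and $B^1$ consist of the remaining $s=n-t$ rows of $A$ and $B$. Their entries are algebraically independent over $\mathbb K_0$. Hence

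$$\operatorname{trdeg}_{\mathbb K}\mathbb K(A^1,B^1)\ge s(n_1+n_2)-e.\tag{11}$$

Write $a_i$ and $b_i$ for the rows of $A$ and $B$. Choose linear functionals $\lambda_j$, defined over $\mathbb K$, that are dual to the independent matrices $v_j^0\otimes w_j$. Define a linear form on $\mathbb C^{n_1}$ by

$$\widetilde u_j(a)=\lambda_j\Big(\big(T(a,b_l,\cdot)|_Z\big)_{l\le t}\Big).$$

It has coefficients in $\mathbb K$. The decomposition of $T'|_Z$ shows that $\widetilde u_j(a_i)$ is the $i$-th coordinate of $u_j$, for every $i\le n$. Define $\widetilde v_j$ symmetrically. The trilinear form

$$E=T|_Z-\sum_{j=1}^{r'}\widetilde u_j\otimes\widetilde v_j\otimes w_j$$

is then defined over $\mathbb K$, and $E(a_i,b_l,\cdot)=0$ for all $i,l\le n$.

**The error vanishes on large subspaces.** Let

$$U'=\{a:E(a,b_l,\cdot)=0\text{ for all }l>t\}.$$

This subspace is defined over $\mathbb K(B^1)$ and contains the $s$ rows of $A^1$. So $A^1$ has transcendence degree at most $s\dim U'$ over $\mathbb K(B^1)$. By (11),

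$$\operatorname{codim}U'\le e/s.$$

Choose $a'_1,\dots,a'_s\in U'$ jointly generic over $\mathbb K(B^1)$, and let $A'$ have these rows. Its transcendence degree over $\mathbb K(B^1)$ is exactly $s\dim U'$. Therefore (11) remains true with $A'$ in place of $A^1$.

For $0\le i\le s$, put

$$V_i=\{b:E(a'_l,b,\cdot)=0\text{ for all }l\le i\}.$$

The subspace $V_s$ is defined over $\mathbb K(A')$ and contains the rows of $B^1$. The same count gives

$$\operatorname{codim}V_s\le e/s.$$

Consequently some $i\in[s]$ satisfies $\dim V_{i-1}-\dim V_i\le e/s^2$.

Consider the linear space of maps

$$S_a:V_{i-1}\to Z^*,\qquad b\mapsto E(a,b,\cdot),\qquad a\in U'.$$

It is defined over $\mathbb K(B^1,a'_1,\dots,a'_{i-1})$, and $a'_i$ is generic in $U'$ over this field. So $S_{a'_i}$ has maximum rank. Its kernel is $V_i$, and its image $W_1$ has dimension at most $e/s^2$. By Lemma 3.3, the form $E$ vanishes on $U'\times V_i\times W_1^\perp$.

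On this product of subspaces, $T$ has rank at most $r'$. Lemma 3.2 and (9) give

$$\operatorname{rank}T\le r'+\frac{2\rho e}{s}+\beta\Big(\operatorname{codim}Z+\frac e{s^2}\Big)\le r+\frac{3\rho e}{s}\le r+\frac{6\rho e}{n},$$

where we used $s\ge n/2\ge t\ge\beta$. Substituting $e=r(2t+p)$ finishes the proof. $\square$

Random integers can stand in for generic entries. The proof of the following statement is in the Appendix.

**Lemma 4.6.** *Let $T\in\mathbb Q^{n_1\times n_2\times p}$, and suppose that $\operatorname{rank}(T\times_1A\times_2B)>r_1$ for all generic $A,B$ with $n$ rows, where $r_1$ is an integer. Put $v=n(n_1+n_2)+r_1(2n+p)$. If the entries of $A$ and $B$ are independent and uniform in $\{1,\dots,2^N3^v\}$, then the same inequality holds with probability at least $1-2^{-N}$.*

## 5 Hardness at every rank

*Proof of Theorem 1.1.* Let $h$ be a large constant, and put

$$h'=\lfloor(\alpha-1)h\rfloor,\qquad H=h+h',\qquad d=2h+h'.$$

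By repeating clauses we may assume that $N$ exceeds any given constant. Apply Theorem 4.1 and then Theorem 4.5, with $K=O(q^7)$. Since $h'\le h$, we obtain a tensor $T_1$ and a threshold $r$ with

$$r=O(q^{H+15}),\qquad p=O(q^{h+14}),\qquad\rho=O(q^{14}),\qquad\beta=O(q^{h+1}).$$

If the formula is satisfiable, then $\operatorname{rank}_{\mathbb Q}T_1\le r$. Otherwise

$$\operatorname{rank}T_1\ge r+\Omega(q^{H-3})\ge\big(1+\Omega(q^{-18})\big)r.\tag{12}$$

Set $n=q^{h+50}$ and $r_1=\lfloor(1+q^{-19})r\rfloor$. Draw $A$ and $B$ as in Lemma 4.6. Output $r$ and the tensor $T=T_1\times_1A\times_2B$, padded with zero slices to format $n\times n\times n$. This takes polynomial time. Completeness holds because rational projections do not increase rational rank.

For soundness, the parameter $t$ of Theorem 1.3 is $O(q^{h+1}\log q)$. Thus $n\ge2t$ and

$$\frac{6\rho(2t+p)}n=O(q^{-22}).$$

By (12), a generic projection has rank greater than $r_1$. By Lemma 4.6, with probability at least $1-2^{-N}$,

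$$\operatorname{rank}T\ge r_1+1>(1+q^{-19})r.$$

It remains to check the sizes. Since $H\le\alpha h$, we have $r\le n^\alpha$. Since $(1+\alpha)h\le d+1$, we have

$$n^{1+\alpha}\le q^{d+151}=O(N^{1+151/d}).$$

Finally, $q^{-19}=n^{-19/(h+50)}$. Choose $h$ so that both $151/d$ and $19/(h+50)$ are at most $\varepsilon$. $\square$

*Proof of Corollary 1.2.* We may assume $\varepsilon<1$. Suppose such an algorithm exists, and run it on the output of Theorem 1.1 with parameter $\varepsilon/3$. Since $\operatorname{rank}_{\mathbb C}\le\operatorname{rank}_{\mathbb F}\le\operatorname{rank}_{\mathbb Q}$, this decides satisfiability with bounded error. We have $L=\operatorname{poly}(N)$ and

$$n^{1+\alpha-\varepsilon}=O\big(N^{(1+\varepsilon/3)(1-\varepsilon/3)}\big)=o(N).$$

The total time is $2^{o(N)}$. By the sparsification lemma [IPZ01], this contradicts randomized ETH. $\square$

## References

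[ACLN21] D. Augot, A. Couvreur, J. Lavauzelle, and A. Neri. Rank-metric codes over arbitrary Galois extensions and rank analogues of Reed–Muller codes. *SIAM J. Appl. Algebra Geom.*, 2021.

[BC24] J. Briët and D. Castro-Silva. Random restrictions of high-rank tensors and polynomial maps. *Discrete Analysis*, 2024.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 1946.

[Ben64] V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 1964.

[BFLS91] L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking computations in polylogarithmic time. In *STOC*, 1991.

[BIJL18] M. Bläser, C. Ikenmeyer, G. Jindal, and V. Lysikov. Generalized matrix completion and algebraic natural proofs. In *STOC*, 2018.

[BS25] V. Bhargava and D. Shringi. Faster & deterministic FPT algorithm for worst-case tensor decomposition. In *ICALP*, 2025.

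[BSS26] V. Bhargava, L. J. Schulman, and S. Sivan. An algorithmic proof of Kruskal's tensor decomposition theorem. ECCC Report No. 73, 2026.

[CW90] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 1990.

[Fla62] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.

[Gab85] E. M. Gabidulin. Theory of codes with maximum rank distance. *Problems of Information Transmission*, 1985.

[Hås90] J. Håstad. Tensor rank is NP-complete. *J. Algorithms*, 1990.

[Hei83] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.

[HK71] J. E. Hopcroft and L. R. Kerr. On minimizing the number of multiplications necessary for matrix multiplication. *SIAM J. Appl. Math.*, 1971.

[HS80] J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. In *STOC*, 1980.

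[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.

[Kru77] J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.*, 1977.

[PS94] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *STOC*, 1994.

[Ren92] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.

[Rot91] R. M. Roth. Maximum-rank array codes and their application to crisscross error correction. *IEEE Trans. Inform. Theory*, 1991.

[Shi16] Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

[Siv26] S. Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693, 2026.

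[SK12] N. D. Sidiropoulos and A. Kyrillidis. Multi-way compressed sensing for sparse low-rank tensors. *IEEE Signal Processing Letters*, 2012.

[SŠ18] M. Schaefer and D. Štefankovič. The complexity of tensor rank. *Theory of Computing Systems*, 2018.

[Swe18] J. Swernofsky. Tensor rank is hard to approximate. In *APPROX/RANDOM*, 2018.

[SWZ19] Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. In *SODA*, 2019.

[Wak68] A. Waksman. A permutation network. *J. ACM*, 1968.

## A Proofs of standard facts

*Proof of Lemma 3.2.* A subspace of codimension $d_i$ has a complement spanned by $d_i$ coordinate vectors. Split the $i$-th argument along this direct sum. This writes $T$ as a tensor with the same rank as its restriction, plus $d_i$ terms, each a linear form times a mode-$i$ slice. These terms have total rank at most $\rho_id_i$. Restricting one mode does not increase the ranks of slices in the other modes, so the modes can be treated in turn. $\square$

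*Proof of Lemma 3.3.* Choose bases in which $S_0=\operatorname{Diag}(I_k,0)$. Every minor of order $k+1$ of $S_0+xS$ vanishes identically in $x$. For a minor containing the first $k$ rows and columns, the coefficient of $x$ is an entry of the lower right block of $S$. Hence that block is zero. $\square$

*Proof of Lemma 4.6.* The tuples consisting of $A$, $B$ and an $r_1$-decomposition of $T\times_1A\times_2B$, with zero terms allowed, form a subvariety of $\mathbb C^v$. It is defined by equations of degree at most three. By the Bézout inequality, the degrees of its irreducible components sum to at most $3^v$. The same bound holds for the closure of its projection to the coordinates $(A,B)$ [HS80, Hei83].

This projection is constructible and contains no generic pair. Generic pairs are Zariski dense, so its closure is a proper subvariety. It therefore lies in a hypersurface of degree at most $3^v$ [Hei83]. By the Schwartz–Zippel lemma, the random pair lies on that hypersurface with probability at most $2^{-N}$. $\square$
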